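# Measuring the Exceptions to Identification by Instrumental Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental set identifies direct effects in a recursive linear model outside a null set of parameters. We measure the set of parameters at which the effects remain ambiguous when the covariance matrix is known only to relative accuracy $\varepsilon$. For a fixed diagram with $n\ge3$ variables and a compact range of parameters, its volume is $O(\varepsilon\log^{n-3}(1/\varepsilon))$ whenever an instrumental set exists, and this bound cannot be improved in general. We give a graphical formula for the exact power of $\varepsilon$ when the targets are all the arrows into an outcome and every variable not confounded with the outcome satisfies a conditional exclusion restriction. The guarantee does not extend to two standard broader classes. Under the half-trek criterion the worst power lies between $1/(n-1)$ and $1/(n-9)$, and in some bow-free models the power is at most $3/(n-10)$, for $n\ge11$.

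## 1 Introduction

This paper asks how far the words "almost everywhere" can be strengthened in the theorem of Brito and Pearl [1] on instrumental sets. Their proof shows that a determinant is a nonzero polynomial, so that identification fails only on a null set. A finite sample, however, cannot distinguish a parameter value from its neighbors. What matters then is the volume of the values that are nearly exceptional.

Later criteria, such as the half-trek criterion [6] and instrumental cutsets [7], cover diagrams that instrumental sets miss, and reach the same qualitative conclusion. The half-trek criterion includes the bow-free models of [2]. Drton, Foygel and Sullivant [3] characterized the diagrams with no exceptions at all. Dufour [4] showed that exceptions can force valid confidence sets to be unbounded.

Two lines of quantitative work are closest to ours. Uhler et al. [14] and Lin et al. [8] studied the volume on which a partial correlation is small in a fully observed DAG, and [8] found its asymptotics for trees and several other families. Sankararaman, Louis and Goyal [11, 12] proved that bow-free models are well conditioned under numerical assumptions, which hold for certain random parameters. They also gave an example with unbounded condition number. These results do not determine the volume of nearly unidentified parameters for the classes of diagrams above.

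We prove three results. They concern the information in the covariance matrix, so the lower bounds apply to every method of estimation.

1. With an instrumental set, the volume vanishes at least linearly in the accuracy, up to logarithms. The number of instruments and their conditioning sets do not affect this bound. A chain with a single instrument attains it, including the power of the logarithm.
2. The order of vanishing is bounded on both sides by graphical quantities. They coincide in the setting described in the abstract.
3. Under the half-trek criterion, the worst order of vanishing is $1/(n-O(1))$. Even for bow-free models it is $\Theta(1/n)$. Thus no criterion that covers all bow-free models can keep the guarantee of instrumental sets.

All constants may depend on the diagram and on the compact range of parameters.

## 2 Linear Models and Approximate Identification

A recursive linear model has one equation for each of its $n$ variables:

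$$v=\sum_{u\to v}\lambda_{uv}\,u+e_v .$$

The arrows of its diagram $G$ form no cycle. The errors are normal with mean zero and positive definite covariance matrix $\Psi=(\psi_{uv})$. For $u\ne v$ we have $\psi_{uv}=0$ unless $G$ contains $u\leftrightarrow v$. The parameters $\theta=(\Lambda,\Psi)$ range over an open set $\Theta\subseteq\mathbb R^h$, in which edge parameters may take the value zero. They determine the covariance matrix $\Sigma(\theta)$.

We regard $\Sigma(\theta)$ as an inner product $\langle\cdot,\cdot\rangle$ on linear combinations of the variables. The combinations $e_v=v-\sum_u\lambda_{uv}u$ form a basis with Gram matrix $\Psi$. Primes denote the corresponding objects for a second parameter $\theta'$. All norms are maximum norms.

Fix a variable $Y$ and a set $\mathbf X=\{X_1,\dots,X_k\}$ of its parents. The target is the vector $c(\theta)$ of coefficients of the arrows $X_i\to Y$.

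**Definition 1** *A matrix $\Sigma'$ is $\varepsilon$-close to $\Sigma$ if $(1-\varepsilon)\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$. The exceptional set $E(\varepsilon)$ consists of those $\theta\in\Theta$ for which some $\theta'\in\Theta$ has $\Sigma(\theta')$ $\varepsilon$-close to $\Sigma(\theta)$ and $\|c(\theta')-c(\theta)\|\ge1$. The exponent of the target is*

$$\alpha=\sup\{a\ge0:\ \operatorname{vol}(K\cap E(\varepsilon))=O(\varepsilon^a)\text{ as }\varepsilon\to0,\text{ for every compact }K\subset\Theta\}.$$

The set $E(\varepsilon)$ is semialgebraic, hence measurable. It describes where $N\approx\varepsilon^{-2}$ observations are insufficient.

To see this, let $\theta\in E(\varepsilon)$ with $\varepsilon=1/(5\sqrt{nN})$. The sample distributions under $\theta'$ and $\theta$ have Kullback–Leibler divergence at most $Nn\varepsilon^2/2$, and so total variation distance at most $0.1$. Every confidence region with coverage $0.95$ throughout $\Theta$ therefore has diameter at least $1$ with probability at least $0.8$ under $\theta$.

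Conversely, choose $\delta=O(N^{-1/2})$ so that the sample covariance is $\delta$-close to the true one with probability $0.95$. Collect $c(\theta')$ for all $\theta'$ that pass this test. If $\delta\le1/3$ and $\theta\notin E(3\delta)$, the resulting confidence region has diameter at most $2$ with probability at least $0.95$.

## 3 Graph Background

Variables joined by a bidirected edge are *siblings*. We write $Pa(A)$, $Sib(A)$ and $An(A)$ for the parents, siblings and ancestors of a set $A$, with $A\subseteq An(A)$. A set is *ancestral* if $An(A)=A$. In that case its variables and their errors have the same span. The *districts* of $A$ are the connected components of the bidirected graph induced on $A$. A diagram is *bow-free* if no variable is both a parent and a sibling of another.

**Definition 2** *A half-trek consists of a directed path, possibly a single variable, and a source that equals the first variable of the path or is a sibling of it. A set $S$ is linked to $T$ if there are half-treks, one ending at each member of $T$, with distinct sources in $S$ and disjoint directed paths.*

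We use the following form of d-separation, due to Richardson [9]. Let $A=An(\{Z,Y\}\cup\mathbf W)$. The *augmented graph* joins two members of $A$ whenever they are connected within $A$ by a path all of whose inner variables are colliders. Then $\mathbf W$ d-separates $Z$ from $Y$ if and only if it separates them in the augmented graph.

## 4 Instrumental Variable Methods

Let $\overline G$ be $G$ without the arrows $X_i\to Y$. Paths have no repeated variables.

**Definition 3** ([1]) *Variables $Z_1,\dots,Z_k$ form an instrumental set relative to $\mathbf X$ and $Y$ if there are sets $\mathbf W_i$ and paths $p_i$ with the following properties.*

*(i) The set $\{Z_i\}\cup\mathbf W_i$ consists of non-descendants of $Y$. The path $p_i$ runs from $Z_i$ to $Y$, has no collider, and ends with $X_i\to Y$.*

*(ii) The set $\mathbf W_i$ is disjoint from $p_i$ and d-separates $Z_i$ from $Y$ in $\overline G$.*

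*(iii) If $i<j$, then $Z_j$ is not on $p_i$. At any common variable $v\ne Y$ of the two paths, the part of $p_i$ between $v$ and $Y$ and the part of $p_j$ between $Z_j$ and $v$ both have an arrowhead.*

The half-trek criterion also allows the error of one solved equation to serve as an instrument for another.

**Definition 4** ([6]) *A diagram satisfies the half-trek criterion if its variables can be ordered, and each $v$ can be given a set $S_v$ that is disjoint from $\{v\}\cup Sib(v)$ and linked to $Pa(v)$, so that every $s\in S_v$ either precedes $v$ or has no ancestor in $\{v\}\cup Sib(v)$.*

A bow-free diagram satisfies it with $S_v=Pa(v)$ and a topological order.

## 5 The Size of the Exceptional Set

Our first result is the sharp quantitative form of the theorem in [1].

**Theorem 1** *Let $n\ge3$. If there is an instrumental set relative to $\mathbf X$ and $Y$, then for every compact $K\subset\Theta$,*

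$$\operatorname{vol}(K\cap E(\varepsilon))=O\big(\varepsilon\log^{n-3}(1/\varepsilon)\big).$$

*For every $n\ge3$, some diagram with one unconditional instrument and some $K$ attain this order.*

Spare instruments may make the volume smaller. To say by how much, we count the coincidences needed to hide a combination of causes from all the instruments.

**Definition 5** *Let $S$ and $T$ be sets of variables. A nonempty set $A$ is blind relative to $(S,T)$ if every member of $A\setminus T$ has a child in $A$, and no district of $A$ is contained in $S$. The cost of a set $A$ is*

$$\operatorname{cost}(A)=1+|S\cap(A\cup Sib(A))|+|Pa(A)\setminus(A\cup T)|-|A\cap T|.$$

*Let $\kappa(S,T)$ be the least cost of a blind set, or $\infty$ if there is none.*

Blind sets are modeled on the obstructions to global identification in [3].

Let $A_0$ be the set of ancestors of $Y$ in $\overline G$, and let $D$ be the district of $Y$ in $A_0$. Let $B$ be the set of parents of $D$ in $\overline G$ that lie outside $D$. Define

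$$S^-=\{z\text{ a non-descendant of }Y:\ z\text{ and }Y\text{ lie in different districts of }An(z)\cup A_0\},$$

$$S^+=\{z\ne Y:\ z\text{ is not a sibling of }Y\}.$$

Then $S^-\subseteq S^+$.

**Theorem 2** *Let $n\ge3$, $\kappa^-=\kappa(S^-,\mathbf X\cup B)$ and $\kappa^+=\max\{\kappa(S^+,\mathbf X),0\}$.*

*(a) Suppose that $\mathbf X\cap B=\emptyset$ and $\kappa^-\ge1$. Both hold when an instrumental set exists. Then for every compact $K\subset\Theta$,*

$$\operatorname{vol}(K\cap E(\varepsilon))=O\big(\varepsilon^{\kappa^-}\log^{n-3}(1/\varepsilon)\big).$$

*If $\kappa^-=\infty$, the set $K\cap E(\varepsilon)$ is empty for small $\varepsilon$.*

*(b) In any diagram with $\kappa^+<\infty$, some compact $K$ has $\operatorname{vol}(K\cap E(\varepsilon))=\Omega(\varepsilon^{\kappa^+})$.*

**Corollary 1** *Let $n\ge3$ and $\mathbf X=Pa(Y)$. Suppose that every member of $S^+$ is a non-descendant of $Y$ that can be d-separated from $Y$ in $\overline G$ by non-descendants. Then $\alpha=\kappa^+$.*

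For example, let each of $q\ge k$ unconfounded instruments point to all $k$ causes, and let each cause be a sibling of $Y$. The blind sets are the nonempty subsets of $\mathbf X$, and $\alpha=q-k+1$. This is the familiar exponent for the least singular value of a dense $q\times k$ random matrix [10].

Suppose instead that the instruments reach a single cause $X$ through one mediator, and that both $X$ and the mediator are siblings of $Y$. Then $\{X\}$ has cost $1$, and $\alpha=1$ however many instruments there are.

Our last result shows that the bound $\alpha\ge1$ is lost under the broader criteria.

**Theorem 3** *Consider diagrams with $n$ variables.*

*(a) Under the half-trek criterion, every target has $\alpha\ge1/(n-1)$.*

*(b) For each $n\ge10$, some diagram satisfying the half-trek criterion has a coefficient with $\alpha\le1/(n-9)$.*

*(c) For each $n\ge11$, some bow-free diagram has a coefficient with $\alpha\le3/(n-10)$.*

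With an instrumental set, $\delta^{-2}$ observations, up to logarithms, leave only a volume $\delta$ of parameters unresolved. The diagram constructed for (b) requires $\Omega(\delta^{-2(n-9)})$ observations.

The next three sections contain the proofs.

## 6 Preliminary Results

### 6.1 The Instrument Matrix

Let $U$ be an ancestral set of $m$ variables containing $S\cup T$. Define a matrix $H(\theta)$ acting on $x\in\mathbb R^U$, with two kinds of rows:

$$\begin{aligned}
&\text{an instrument row for each }s\in S: &&\textstyle\sum_{w\in U}\psi_{sw}x_w,\\
&\text{a structural row for each }v\in U\setminus T: &&\textstyle x_v-\sum_{w\in U}\lambda_{vw}x_w .
\end{aligned}$$

Put $\Delta=\sum_w x_we_w$. The instrument row of $s$ gives $\langle e_s,\Delta\rangle$, and the structural row of $v$ gives the coefficient of the variable $v$ in $\Delta$. Thus $Hx=0$ says that $\Delta$ is a combination of the variables in $T$ that is orthogonal to every $e_s$, $s\in S$.

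The *support* of an instrument row is $s$ together with its siblings in $U$. That of a structural row is $v$ together with its children in $U$. If $\rho(A)$ counts the rows whose support meets $A$, then

$$\operatorname{cost}(A)=1+\rho(A)-|A|.\tag{1}$$

**Lemma 1** *If $S$ is linked to $T$, then $\kappa(S,T)\ge1$.*

**Proof:** To the first variable of each directed path in the linkage, assign the instrument row of its source. To every later variable, assign the structural row of its predecessor. That row exists, because the paths are disjoint and every member of $T$ ends one of them. To each variable on none of the paths, assign its own structural row.

The assignment is injective, and each variable lies in the support of its row. Hence $\rho(A)\ge|A|$ for every $A$. □

### 6.2 Volume Lemmas

Let $\sigma(\theta)=\min_{\|x\|=1}\|H(\theta)x\|$ and $\kappa=\kappa(S,T)$.

**Lemma 2** *Let $K\subset\Theta$ be compact. If $1\le\kappa<\infty$, then*

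$$\operatorname{vol}\{\theta\in K:\sigma(\theta)\le\varepsilon\}=O\big(\varepsilon^\kappa\log^{m-2}(1/\varepsilon)\big).$$

*If $\kappa=\infty$, this set is empty for small $\varepsilon$.*

**Proof:** The support $A$ of a nonzero solution of $Hx=0$ is blind. Indeed, a variable $v\in A\setminus T$ with no child in $A$ would have $x_v=0$. A district $J\subseteq S$ of $A$ would have $\Psi_{JJ}x_J=0$, and so $x_J=0$. The case $\kappa=\infty$ follows by compactness.

Assume $1\le\kappa<\infty$. If $U$ itself is blind, no row has a one-element support. In particular $m\ge2$, since otherwise the only blind set would have cost $0$.

*Step 1: averaging over approximate solutions.* Suppose that $\|Hx^0\|\le\varepsilon\le1/4$ and $\|x^0\|=1$. We may assume $x^0_w=1$ for some $w$. For each $v\ne w$, there is an interval of length $\varepsilon$, within distance $2\varepsilon$ of $x_v^0$, on which $\varepsilon\le|x_v|\le1$. All vectors obtained in this way satisfy $\|Hx\|\le C\varepsilon$, where $C$ depends only on $G$ and $K$. Put

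$$g(x)=\operatorname{vol}\{\theta\in K:\|H(\theta)x\|\le C\varepsilon\}.$$

Fubini's theorem gives

$$\operatorname{vol}\{\theta\in K:\sigma(\theta)\le\varepsilon\}\le\varepsilon^{-(m-1)}\sum_{w\in U}\int_{x_w=1,\ \varepsilon\le|x_v|\le1}g(x)\,dx.\tag{2}$$

Split each integral according to the signs of the coordinates and the order of their absolute values. On one piece, write $u_j=|x_{v_j}|$, where

$$1=u_1\ge u_2\ge\dots\ge u_m\ge u_{m+1}:=\varepsilon .$$

Put $A_j=\{v_1,\dots,v_j\}$ and $q_j=u_{j+1}/u_j$, so that $\prod_{j=1}^m q_j=\varepsilon$. We need only consider $x$ with $g(x)>0$.

*Step 2: one factor for each row.* Consider a row whose support first meets the sequence $v_1,\dots,v_m$ at $v_j$. We show that it contributes a factor $O(\varepsilon/u_j)$ to $g(x)$, by choosing one of its parameters as a pivot.

For the instrument row of $s$, take $\psi_{sv_j}$, whose coefficient is $\pm u_j$. This parameter can occur in only one other row, the instrument row of $v_j$, and in that case $v_j$ precedes $s$.

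For the structural row of $v$, take $\lambda_{vw}$, where $w$ is the earliest child of $v$ in the sequence. It occurs in no other row. If $w=v_j$, its coefficient is $\pm u_j$. Otherwise $v=v_j$, and the bound on this row gives $u_j=O(\max\{\varepsilon,|x_w|\})$, with $x_w$ read as $0$ if there is no child. So either $u_j=O(|x_w|)$ or $u_j=O(\varepsilon)$. In the second case we discard the row, since $\varepsilon/u_j$ is bounded below.

Fix all parameters other than the pivots. The affine map from the pivots to the retained rows of $Hx$ is triangular, and each row value is confined to an interval of length $2C\varepsilon$. This yields the claimed factors. Since $\varepsilon/u_j=\prod_{i\ge j}q_i$,

$$g(x)=O\Big(\prod_{j=1}^m q_j^{\rho(A_j)}\Big).$$

Change variables to $y_j=\log(1/q_j)\ge0$. These range over the $(m-1)$-dimensional simplex $\sum_j y_j=\log(1/\varepsilon)$. The Jacobian, together with the factor $\varepsilon^{-(m-1)}$ in (2), is a constant times

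$$\prod_{j=2}^m\frac{u_j}{\varepsilon}=\prod_{j=1}^m q_j^{1-j}.$$

By (1), the integrand on the simplex is therefore

$$O\Big(\prod_{j=1}^m q_j^{\operatorname{cost}(A_j)}\Big).\tag{3}$$

*Step 3: only blind sets matter.* Suppose that $A_j$ is not blind. If $v\in A_j\setminus T$ has no child in $A_j$, its structural row gives $|x_v|=O(u_{j+1})$. If a district $J$ of $A_j$ lies in $S$, its instrument rows give $\Psi_{JJ}x_J=O(u_{j+1})$, and $\Psi_{JJ}^{-1}$ is bounded on $K$. In both cases $u_j=O(u_{j+1})$. Thus $q_j$ is bounded below, and we may replace its exponent in (3) by $\kappa+1$.

All exponents in (3) are now at least $\kappa$, and we claim that one is at least $\kappa+1$. This is clear if $A_m=U$ is not blind. If it is blind, no row has a one-element support, so $\rho(A_{m-1})=\rho(A_m)$ and $\operatorname{cost}(A_{m-1})=\operatorname{cost}(A_m)+1$.

Hence (3) is $O(\varepsilon^\kappa e^{-y_i})$ for some $i$. Its integral over the simplex is $O(\varepsilon^\kappa\log^{m-2}(1/\varepsilon))$. □

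The next lemma supplies the opposite inequality. It is proved in the appendix.

**Lemma 3** *If $\kappa<\infty$, the set $\{\theta\in\Theta:\sigma(\theta)=0\}$ contains a smooth manifold of codimension $\max\{\kappa,0\}$ in $\mathbb R^h$.*

### 6.3 Repairing One Covariance

**Lemma 4** *Let $\theta$ range over a compact subset of $\Theta$, and let alternative coefficients $\Lambda'$ range over a bounded set. Suppose that $\langle e'_u,e'_v\rangle=0$ for all pairs of distinct non-siblings except one, where it equals $\delta$. If $|\delta|$ is small, there is $\theta'=(\Lambda',\Psi')\in\Theta$ such that $\Sigma(\theta')$ is $O(|\delta|)$-close to $\Sigma(\theta)$.*

**Proof:** The Gram matrix of the $e'_v$ under $\Sigma(\theta)$ has eigenvalues bounded away from zero. Let $\Psi'$ be this matrix with the offending pair of entries replaced by zero. It is $O(|\delta|)$-close to the Gram matrix, and closeness is preserved by a change of basis. □

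## 7 Proofs of Theorems 1 and 2

In Sections 7.1 and 7.2, $U$ is the set of non-descendants of $Y$, so $m\le n-1$. We take $S=S^-$ and $T=\mathbf X\cup B$.

### 7.1 From Instrumental Sets to Linkages

**Lemma 5** *If there is an instrumental set, then $\mathbf X\cap B=\emptyset$ and $S^-$ is linked to $\mathbf X\cup B$.*

**Proof:** Fix $i$ and work in $\overline G$. Let $A=An(\{Z_i,Y\}\cup\mathbf W_i)$, and let $D_A$ be the district of $Y$ in $A$. Note that $A_0\subseteq A$ and $D\subseteq D_A$.

We claim that no variable $v\ne Y$ of $p_i$ lies in $D_A\cup Pa(D_A)$. Such a $v$ would belong to $A$ and be adjacent to $Y$ in the augmented graph. The part of $p_i$ from $Z_i$ to $v$ has no collider, so it consists of ancestors of $Z_i$ or $v$ and lies in $A$. It also avoids $\mathbf W_i$. This contradicts d-separation, and proves the claim. In particular, $p_i$ avoids $B$, and $X_i\notin B$.

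Let $Z_i\leftarrow\dots\leftarrow s_i$ be the longest initial segment of $p_i$ of this form, possibly with $s_i=Z_i$. Then $s_i\in A\setminus D_A$ and $An(s_i)\cup A_0\subseteq A$, so $s_i\in S^-$. The part of $p_i$ from $s_i$ to $X_i$ is a half-trek with source $s_i$.

Let $i<j$. The initial segment of $p_j$ has no arrowhead at $s_j$, so condition (iii) keeps $s_j$ off $p_i$. Hence the sources are distinct. At each variable on the directed path of the $i$-th half-trek, $p_i$ continues toward $Y$ by an outgoing arrow, so (iii) keeps this variable off $p_j$. Hence the directed paths are disjoint.

Finally, each $b\in B$ lies in $A_0\setminus D$, and so in $S^-$. Adding the one-variable half-trek at each $b$ completes the linkage. □

Together with Lemma 1, this shows that an instrumental set implies the hypotheses of Theorem 2(a).

### 7.2 The Upper Bound

**Lemma 6** *Suppose that $\mathbf X\cap B=\emptyset$. For compact $K$ and small $\varepsilon$, every $\theta\in K\cap E(\varepsilon)$ satisfies $\sigma(\theta)=O(\varepsilon)$.*

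**Proof:** Start with the equation for $Y-\sum_i c_iX_i$, and repeatedly substitute the equations of the members of $D$ on its right side. The result has the form

$$Y-\sum_i c_iX_i-\sum_{b\in B}\gamma_b\,b=R,\qquad R\in\operatorname{span}\{e_d:d\in D\}.\tag{4}$$

A member $z$ of $S^-$ is neither in $D$ nor a sibling of a member of $D$. Hence $\langle e_z,R\rangle=0$.

Next we recover the span of these errors from $\Sigma$, using the idea of Tian's decomposition [13]. For $z\in S^-$, let $r_z$ be the residual from regressing $z$ on $An(z)\setminus\{z\}$. Its coefficients are smooth functions of $\Sigma$ alone.

Let $D_z$ be the district of $z$ in $An(z)$. Errors in different districts of $An(z)$ are orthogonal, so $r_z$ is also the residual of $e_z$ on $\{e_u:u\in D_z\setminus\{z\}\}$. Moreover, $D_z\subseteq S^-$: a bidirected path from $u\in D_z$ to $Y$ within $An(u)\cup A_0$ would connect $z$ to $Y$ within $An(z)\cup A_0$. Thus the families $(r_z)$ and $(e_z)$, indexed by $S^-$, are related by a unit triangular matrix that is continuous in $\theta$.

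Now let $\theta'$ witness $\theta\in E(\varepsilon)$. We do not assume that $\theta'$ is bounded. The facts above, applied to $\theta'$, give $\langle r'_z,R'\rangle'=0$. Since $\Sigma'-\Sigma=O(\varepsilon)$ and $r'_z-r_z=O(\varepsilon)$, we get $\langle r_z,R'\rangle=O(\varepsilon\|R'\|)$. Inverting the triangular matrix gives

$$\langle e_z,R'-R\rangle=O(\varepsilon\|R'\|)\qquad(z\in S^-).$$

Write $R'-R=\sum_{v\in U}x_ve_v$. By (4), this is a combination of the variables in $T$, so the structural rows of $Hx$ vanish. Since $R$ is bounded on $K$,

$$\|Hx\|=O\big(\varepsilon(1+\|x\|)\big).$$

The coefficient of $X_i$ in $R'-R$ is $c_i-c'_i$, because $X_i\notin B$. As $\|c-c'\|\ge1$, the norm of $x$ is bounded below. Therefore $\|Hx\|=O(\varepsilon\|x\|)$. □

Lemmas 2 and 6 prove Theorem 2(a), and with it the upper bound in Theorem 1.

### 7.3 The Chain

Consider $Z\to V_1\to\dots\to V_{n-2}\to Y$, with $V_j\leftrightarrow Y$ for every $j$, and let $X=V_{n-2}$. Then $Z$ is an unconditional instrument.

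Lower the coefficient of $X\to Y$ by $1$, so that $e'_Y=e_Y+X$, and leave the other errors unchanged. The only violated restriction is

$$\langle e_Z,e'_Y\rangle=\psi_{ZZ}\,t_1\cdots t_{n-2},$$

where the $t_j$ are the coefficients along the path from $Z$ to $X$.

Let $K\subset\Theta$ be a box in which each $t_j$ ranges over $[-1,1]$. By Lemma 4, $E(\varepsilon)$ contains the part of $K$ on which $|t_1\cdots t_{n-2}|\le\delta$, where $\delta$ is a fixed positive multiple of $\varepsilon$. This part has relative volume

$$\delta\sum_{j=0}^{n-3}\frac{\log^j(1/\delta)}{j!},$$

the distribution function of a product of uniform variables. (Such monomial volumes also govern chains in [8].) This completes the proof of Theorem 1. □

### 7.4 The General Lower Bound

Form $H$ with $S=S^+$, $T=\mathbf X$, and $U$ the set of all variables. If $\sigma(\theta_1)=0$, there is a nonzero combination $\Delta$ of $\mathbf X$ that is orthogonal to $e_z$ for all $z\in S^+$. Replacing $e_Y$ by $e_Y+t\Delta$ preserves every restriction of the model. Hence $c$ is unbounded among the parameters with covariance matrix $\Sigma(\theta_1)$.

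Take a compact piece, with nonempty relative interior, of the manifold in Lemma 3. Every $\theta$ within a sufficiently small multiple of $\varepsilon$ of a point $\theta_1$ of this piece has $\Sigma(\theta_1)$ $\varepsilon$-close to $\Sigma(\theta)$. Such a $\theta$ belongs to $E(\varepsilon)$. This neighborhood has volume $\Omega(\varepsilon^{\kappa^+})$, which proves Theorem 2(b).

In Corollary 1 we have $A_0=\{Y\}$ and $B=\emptyset$. If $z$ and $Y$ lie in one district of $An(z)\cup\{Y\}$, they are adjacent in every augmented graph and cannot be d-separated. The hypothesis therefore gives $S^+=S^-$. If $\kappa^+\ge1$, the two parts of Theorem 2 give $\alpha=\kappa^+$. If $\kappa^+=0$, part (b) suffices. □

## 8 Proof of Theorem 3

### 8.1 Propagation of Errors

For each $v$ with parents, form the matrix $H_v$ from $S_v$ and $Pa(v)$, with $U$ the set of all variables. Let $\sigma_v$ be the corresponding minimum. By Lemmas 1 and 2, all $\sigma_v$ exceed $\tau$ outside a subset of $K$ of volume $O(\tau\log^{n-2}(1/\tau))$.

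Fix $\theta\in K$ outside this subset, and let $\Sigma(\theta')$ be $\varepsilon$-close to $\Sigma(\theta)$. Write $e'_v-e_v=\sum_u x^v_ue_u$. The structural rows of $H_vx^v$ vanish, and $x^v=0$ if $v$ has no parents.

Suppose that $\|x^s\|\le\eta$ for every $s$ preceding $v$, where $\varepsilon\le\eta\le1$. If $s\in S_v$ precedes $v$, we use $\langle e'_s,e'_v\rangle'=0$. Otherwise no ancestor of $s$ lies in $\{v\}\cup Sib(v)$. Since $e_s$ is in the span of the $e'_u$ with $u\in An(s)$, we then have $\langle e_s,e'_v\rangle'=0$. In both cases,

$$\langle e_s,e'_v-e_v\rangle=O\big(\eta(1+\|x^v\|)\big).$$

Consequently $\tau\|x^v\|\le C\eta(1+\|x^v\|)$ for a constant $C\ge1$. This implies $\|x^v\|\le2C\eta/\tau$ whenever the right side is at most $1$.

At most $n-1$ variables have parents. For $\tau\le1$, induction bounds every $\|x^v\|$ by $\varepsilon(2C/\tau)^{n-1}$, provided that this number is at most $1$. Take $\tau=C'\varepsilon^{1/(n-1)}$ with $C'$ large. Then $\|c'-c\|<1$, so $\theta\notin E(\varepsilon)$. This proves (a). □

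### 8.2 Cascades

The examples let one coincidence among the parameters weaken many successive equations.

Let $Y_0,\dots,Y_r$ be variables of which any two are siblings exactly when they are not consecutive. Suppose that near some $\theta_0\in\Theta$ we have combinations $\Delta_1,\dots,\Delta_r$, smooth in $\theta$, with three properties:

- $\Delta_i$ involves only parents of $Y_i$;
- $\Delta_i$ is orthogonal to $e_u$ for every non-sibling $u$ of $Y_i$ outside $\{Y_0,\dots,Y_r\}$;
- the target is one arrow into $Y_r$, and its parent has coefficient $1$ in $\Delta_r$.

Put

$$a_i=\langle e_{Y_{i-1}},\Delta_i\rangle\quad(i\ge1),\qquad b_i=\langle e_{Y_i},\Delta_{i-1}\rangle,\quad g_i=\langle\Delta_i,\Delta_{i-1}\rangle\quad(i\ge2).$$

**Lemma 7** *Suppose that all $a_i$ vanish on a manifold $M$ of codimension $\ell$ through $\theta_0$. If $r\ge2$, suppose also that $b_2,\dots,b_r$ and $b_r+g_r$ are nonzero at $\theta_0$. Then $\operatorname{vol}(K\cap E(\varepsilon))=\Omega(\varepsilon^{\ell/r})$ for a compact neighborhood $K$ of $\theta_0$.*

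**Proof:** Let $\delta$ be the distance from $\theta$ to $M$, so that $a_i=O(\delta)$. Define

$$d_r=1,\qquad d_{i-1}=-\frac{a_id_i}{b_i+g_id_i}\quad(i=r,\dots,2).$$

Near $\theta_0$, induction shows that the denominators stay away from zero and that $d_i=O(\delta^{r-i})$.

Set $e'_{Y_i}=e_{Y_i}+d_i\Delta_i$ for $i\ge1$, and leave the other errors unchanged. This changes the target by $1$. For $i\ge2$,

$$\langle e'_{Y_{i-1}},e'_{Y_i}\rangle=a_id_i+b_id_{i-1}+g_id_id_{i-1}=0 .$$

The restrictions involving other variables hold by the second property. The only violation is $\langle e_{Y_0},e'_{Y_1}\rangle=a_1d_1=O(\delta^r)$.

By Lemma 4, $\theta\in E(\varepsilon)$ whenever $\delta$ is at most a small multiple of $\varepsilon^{1/r}$. These points have volume $\Omega(\varepsilon^{\ell/r})$. □

### 8.3 A Half-Trek Example

Take variables $Z,X,Y_0,\dots,Y_r$ and $P_j,Q_j$ for $j=0,1,2$. Subscripts of $P$ and $Q$ are read modulo $3$, and $n=r+9$.

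The arrows are $Z\to X$, with coefficient $t$, and the arrows from $X$, $P_i$ and $Q_i$ to $Y_i$ for $i\ge1$. The bidirected edges are:

- $X\leftrightarrow P_j$ and $Q_j\leftrightarrow P_{j+1}$ for all $j$;
- $Y_i\leftrightarrow Z$ for all $i$;
- $Y_i\leftrightarrow P_j$ and $Y_i\leftrightarrow Q_j$ for $j\not\equiv i+1\pmod 3$;
- $Y_i\leftrightarrow Y_j$ for $|i-j|\ge2$.

Thus the non-siblings of $Y_i$ are $X$, $P_{i+1}$, $Q_{i+1}$ and $Y_{i\pm1}$.

Order the parentless variables first, followed by $X,Y_1,\dots,Y_r$. The half-trek criterion holds with $S_X=\{Z\}$ and $S_{Y_i}=\{Y_{i-1},X,P_{i+1}\}$, through the half-treks

$$Y_{i-1}\leftrightarrow Z\to X,\qquad X\leftrightarrow P_i,\qquad P_{i+1}\leftrightarrow Q_i .$$

Let the target be $X\to Y_r$, and put

$$\Delta_i=X-\frac{\psi_{XX}}{\psi_{XP_i}}P_i-\frac{\psi_{XP_{i+1}}}{\psi_{Q_iP_{i+1}}}Q_i .$$

The second term makes $\Delta_i$ orthogonal to $e_X$, and the third makes it orthogonal to $e_{P_{i+1}}$. All three terms are orthogonal to $e_{Q_{i+1}}$.

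Since $Y_{i-1}$ is not a sibling of $X$, $P_i$ or $Q_i$, we have $a_i=t\,\psi_{ZY_{i-1}}$. So every $a_i$ vanishes on the hyperplane $M=\{t=0\}$.

Each $b_i$ is a nonconstant affine function of $\psi_{Y_iP_{i-1}}$, and $g_r$ does not depend on these parameters. A generic $\theta_0\in M$ therefore satisfies Lemma 7 with $\ell=1$. This gives $\alpha\le1/r$ and proves (b). □

### 8.4 A Bow-Free Example

Take three blocks $\Gamma_j=\{P_j,Q_j,F_j\}$, with subscripts modulo $3$. Each has the edges $P_j\to Q_j\to F_j$ and $P_j\leftrightarrow F_j$, and there are no edges between blocks.

Add $Y_0,\dots,Y_r$, so that $n=r+10$. The parents of $Y_i$ are $F_i$, all of $\Gamma_{i+1}$, and, for $i\ge1$, $Y_{i-1}$. Make $Y_i$ a sibling of every other variable that is neither its parent nor its child. The diagram is bow-free. Let the target be $F_r\to Y_r$.

Put

$$f_j=\langle e_{F_j},F_j\rangle=\psi_{F_jF_j}+\lambda_{P_jQ_j}\lambda_{Q_jF_j}\psi_{P_jF_j},\qquad w_i=\langle e_{F_i},Y_{i-1}\rangle .$$

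Let $R_i$ be the residual of $Y_{i-1}$ on $\Gamma_{i+1}$, and define

$$\Delta_i=F_i-\frac{f_i}{w_i}R_i .$$

Different blocks are uncorrelated. Hence $\Delta_i$ is orthogonal to $e_{F_i}$ and to the span of $\Gamma_{i+1}$, which contains the errors of that block.

The error of $Y_{i-1}$ is orthogonal to all of $\Gamma_i$. So every $a_i$ vanishes on $M=\{f_0=f_1=f_2=0\}$, a manifold of codimension $3$. On $M$ we have $\Delta_i=F_i$ and $g_i=0$.

It remains to choose $\theta_0$. Set all error variances to $1$, and let

$$\lambda_{P_jQ_j}=1,\quad\lambda_{Q_jF_j}=2,\quad\psi_{P_jF_j}=-\tfrac12,\quad\lambda_{P_{i+1}Y_i}=1,\quad\psi_{Y_iF_{i-1}}=\beta .$$

Set all other parameters to zero. For small $\beta>0$, the matrix $\Psi$ is positive definite, and $f_j=0$, $w_i=-1/2$ and $b_i=\beta$. Lemma 7 applies with $\ell=3$. This gives $\alpha\le3/r$ and proves (c). □

## 9 Conclusion

Instrumental sets guarantee more than identification almost everywhere. Their exponent is at least $1$ in every diagram, and a chain shows that the volume bound is sharp. For bow-free and half-trek diagrams, the worst exponent tends to zero at rate $1/n$.

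Two questions remain open here. We have not determined the exponent when the two bounds of Theorem 2 differ. We also do not know whether every coefficient that is identified almost everywhere has an exponent at least inverse polynomial in $n$.

## Appendix

**Proof of Lemma 3:** We begin with two facts about an arbitrary blind set $A$.

First, some $\theta_A\in\Theta$ satisfies $H(\theta_A)\mathbf 1_A=0$, where $\mathbf 1_A$ is the indicator vector of $A$. The construction is in the spirit of [3]. For each $v\in A\setminus T$, put coefficient $1$ on one arrow from $v$ to a child in $A$, and set all other coefficients to zero. Let $\Psi$ be the Laplacian of the bidirected graph induced on $A$, padded with zeros, with $1$ added to each diagonal entry outside $A\cap S$. Every row of $H\mathbf 1_A$ then vanishes. The matrix $\Psi$ is positive definite because each district of $A$ has a member outside $S$.

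Second, consider complex pairs $(\theta,x)$ in which $x$ has support exactly $A$ and $H(\theta)x=0$. Each row that meets $A$ has a parameter that occurs with nonzero coefficient in that entry of $Hx$ and in no other:

- for the structural row of $v$, take $\lambda_{vw}$ with $w$ a child in $A$;
- for the instrument row of $s\in A$, take $\psi_{ss}$;
- for the instrument row of $s\notin A$, take $\psi_{sw}$ with $w$ a sibling in $A$.

Solving for these parameters expresses $\theta$ as a rational function $\varphi_A$ of the nonzero coordinates of $x$ and the remaining parameters. This function has real coefficients and is defined wherever those coordinates are nonzero. By the first fact, it maps a nonempty open set of real arguments into $\Theta$.

Now let $A$ have cost $\kappa$, and put $\ell=\max\{\kappa,0\}$. Consider the complex parameters at which the columns of $H$ indexed by $A$ are linearly dependent. These columns have $\rho(A)$ rows that are not identically zero.

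We use the classical bound of Eagon and Northcott [5]: for a $p\times q$ matrix of polynomials with $p\ge q$, every irreducible component of the locus where the rank is less than $q$ has codimension at most $p-q+1$. If $p<q$, the locus is the whole space. By (1), our locus has a component $\mathcal Z$ through $\theta_A$ of dimension at least $h-\ell$.

All principal minors of $\Psi$ are nonzero at $\theta_A$, and hence on a dense open subset of $\mathcal Z$. There, the support of every nonzero kernel vector is blind, by the first paragraph of the proof of Lemma 2. So this subset is covered by the images of the finitely many maps $\varphi_{A'}$ with $A'$ blind. One of these images has dimension at least $h-\ell$.

The Jacobian of that $\varphi_{A'}$ has a minor of order $h-\ell$ that is not identically zero. The minor cannot vanish throughout the open set of real arguments mapped into $\Theta$. Near a real argument where it is nonzero, vary only the $h-\ell$ coordinates belonging to the minor. The image is a smooth manifold of codimension $\ell$ in $\Theta$, and $\sigma$ vanishes on it. □
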